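# Factor analysis for diffusion processes beyond the Ledermann bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factor model in which $p$ observed series are driven by a latent $k$-dimensional diffusion and $p$ latent unique diffusions, all with unknown drifts. Inference based on the realised covariance requires the Ledermann bound $(p-k)^2\ge p+k$. We prove that no such bound is needed over a long time horizon. For every $k\le p$, the law of the observed process determines the number of factors, the loadings, all volatilities and all drifts, provided that no independent component of the common factor loads on a single series. The only possible exception is a resonance: a unique factor is an Ornstein–Uhlenbeck process whose rate equals that of a linear direction of the common factor. The drifts are smooth, but need not be parametric, analytic, reversible or generic. The result extends to a unique decomposition theorem with any number of additional scalar factors. We also give a consistent estimator of the whole model and, for nonlinear factors with $k\le p-1$, an explicit estimator of the loadings and volatilities with the optimal rate.

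## 1. Introduction

The object of this paper is the factor model
$$X_t=\Lambda f_t+e_t\qquad(t\ge0)\tag{1}$$
of Kusano and Uchida [14]. The $p$-dimensional process $X$ is observed. The $k$-dimensional common factor $f$ and the unique factors $e^{(1)},\dots,e^{(p)}$ are latent and mutually independent, and they solve
$$df_t=b(f_t)\,dt+S\,dW_t,\qquad de^{(j)}_t=B_j(e^{(j)}_t)\,dt+\sigma_j\,dW^{(j)}_t\tag{2}$$
with independent Wiener processes. The coordinates of $f$ are fixed by $\Lambda=(I_k,A^\top)^\top$, so that $k\le p$. Put $\Sigma_{ff}=SS^\top$, $\Sigma_{ee}=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2)$ and
$$\theta=(\mathrm{vec}\,A,\mathrm{vech}\,\Sigma_{ff},\sigma_1^2,\dots,\sigma_p^2),\qquad \Sigma(\theta)=\Lambda\Sigma_{ff}\Lambda^\top+\Sigma_{ee}.$$
A *model* is a list $\mathcal M=(k,\theta,b,B_1,\dots,B_p)$, and every entry is unknown. The data are $X_{jh_n}$, $0\le j\le n$, and $T=nh_n$.

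Principal component methods for high frequency data require $p\to\infty$, see Aït-Sahalia and Xiu [1]. The purpose of [14] was to treat small $p$. That paper fits $\Sigma(\theta)$ to the realised covariance and obtains the same results for fixed $T$ as for $T\to\infty$. Its extensions to structural equation models, such as [15], also rest on the volatility. This approach requires $\Sigma(\theta)$ to determine $\theta$. Counting parameters gives the bound $(p-k)^2\ge p+k$ of Ledermann [16], see also Anderson and Rubin [3]. The bound is most restrictive exactly when $p$ is small: one factor needs three series, and two factors need five.

Several ways around the bound are known.

- For independent observations, non-Gaussianity can identify loadings, and repeated measurements can identify latent laws. See Geary [10], Reiersøl [20], Kotlarski [13], Kagan, Linnik and Rao [12], Bonhomme and Robin [5] and Ben-Moshe [4]. These arguments use mutually independent factors or a linear combination of the series that is free of the common factor. With $k=p$ interacting factors, neither is available.
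- Linear dynamic models have been studied through second moments, see Anderson and Deistler [2] and Li, Kenney and Gu [17].
- Gassiat, Le Corff and Lehéricy [9] identify a Markov signal in noise of unknown law, but the noise must be serially independent. Forman and Sørensen [8] treat a parametric diffusion with measurement error.
- Schell and Oberhauser [21] and Wang et al. [22] identify latent processes under invertible mixing. In (1), however, $k+p$ latent processes produce only $p$ series.

We show that, apart from two explicit obstructions, the law of $X$ determines the whole of $\mathcal M$ for every $k\le p$ (Theorem 1). The first obstruction is a matter of labelling: an independent component of $f$ that loads on one series is really a unique factor. The second is an exact coincidence of linear mean reversion rates. Classical Gaussian factor analysis corresponds to the case in which all rates coincide. Theorem 2 allows any number of further scalar factors. To our knowledge, no earlier result covers arbitrary smooth drifts in either setting. It follows that the two regimes of [14] differ sharply. For fixed $T$ only $\Sigma(\theta)$ can be estimated, whereas for $T\to\infty$ everything can.

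The main idea is that a strong exponential tilt of $X$ over a short time translates the hidden state. The law of $X$ therefore determines the joint law of $X$ and all translates of certain derivatives of the drift, evaluated along the hidden path. Comparing translates recovers the hidden paths. The commutator identities that we use are those of the estimation algebra in nonlinear filtering, see Brockett and Clark [6], Mitter [19] and Wong [23]. The last step resembles the observability test of Hautus [11].

Section 2 fixes notation and assumptions. Section 3 states the theorems, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Notation and assumptions

We write $\partial_v$ for the derivative in the direction $v$, $\varepsilon_1,\dots,\varepsilon_p$ for the standard basis of $\mathbb R^p$, and $\overset d=$ for equality in law of processes. Let $\mathcal D_d$ be the set of $C^\infty$ maps $a:\mathbb R^d\to\mathbb R^d$ such that each derivative of order at least one is bounded and
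$$x^\top Qa(x)\le C-|x|^2$$
for some $C$ and some positive definite $Q$. The following conditions are in force throughout.

**[A]** $b\in\mathcal D_k$, $\Sigma_{ff}>0$, and $f$ is stationary with mean zero.

**[B]** For each $j$, $B_j\in\mathcal D_1$, $\sigma_j>0$, and $e^{(j)}$ is stationary with mean zero.

Centring is a normalisation, since constants can be moved between $\Lambda f$ and $e$. Each of these diffusions has a unique invariant law, with a smooth positive density and finite exponential moments of all orders. Each is exponentially $\beta$-mixing. These are standard consequences of ellipticity and the drift condition, see Meyn and Tweedie [18].

We call $e^{(j)}$ an *OU process of rate $\kappa$* if $B_j(x)=-\kappa x$. Let $\pi_f$ be the invariant density of $f$, and let $b^*=\Sigma_{ff}\nabla\log\pi_f-b$ be the drift of $f$ in reversed time. A number $\kappa>0$ is a *linear rate of $f$* if there is $v\ne0$ with
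$$\partial_vb\equiv-\kappa v\qquad\text{or}\qquad\partial_vb^*\equiv-\kappa v.$$
For a unit vector $c\in\mathbb R^p$, we say that *$f$ splits along $c$* if, for some $m\ne0$, the processes $m\cdot f$ and $\Lambda f-(m\cdot f)c$ are independent.

**[C1]** $f$ does not split along any of $\varepsilon_1,\dots,\varepsilon_p$.

**[C2]** No $e^{(j)}$ is an OU process whose rate is a linear rate of $f$.

**Remark 1.** Change coordinates so that $\Sigma_{ff}=I$. If $f$ splits along $c$, the two processes have zero covariation, so $\Lambda m=|m|^2c$. The components of $f$ along $m$ and $m^\perp$ are then independent diffusions. Hence [C1] holds unless some solution of $\Lambda v=\varepsilon_i$ is an eigenvector of $\nabla b(x)$ for all $x$. In particular, it holds if the column space of $\Lambda$ contains no $\varepsilon_i$.

Condition [C2] holds if every $B_j$ is nonlinear, and also if $f$ has no linear rate. In general it excludes at most $2k$ values for the rate of each OU unique factor.

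## 3. Main theorems

### 3.1. Ergodic case

**Theorem 1.** Let $\mathcal M$ and $\tilde{\mathcal M}$ be models with $k,\tilde k\le p$ that satisfy [C1], and let $\mathcal M$ satisfy [C2]. If $X\overset d=\tilde X$, then
$$k=\tilde k,\qquad\theta=\tilde\theta,\qquad b=\tilde b,\qquad B_j=\tilde B_j\quad(j=1,\dots,p).$$

No minimality of $k$ is assumed. The same proof applies to
$$X_t=\Lambda f_t+\sum_{j=1}^Jc_je^{(j)}_t,\tag{3}$$
where $J\ge0$ is arbitrary, the $c_j$ are arbitrary unit vectors, $\Lambda$ has full column rank $k\ge0$, and the latent processes are independent and satisfy (2), [A] and [B]. Let $\Sigma_\kappa$ be the sum of $\sigma_j^2c_jc_j^\top$ over the OU processes of rate $\kappa$.

**Theorem 2.** Let two representations (3) of the same law satisfy [C2], and suppose that neither $f$ nor $\tilde f$ splits along any vector. Then:

1. $\Lambda f\overset d=\tilde\Lambda\tilde f$;
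2. the terms $c_je^{(j)}$ with nonlinear $B_j$ agree in law with the corresponding terms of the second representation, up to order;
3. $\Sigma_\kappa=\tilde\Sigma_\kappa$ for every $\kappa$.

**Remark 2.** Absence of splitting is a normalisation here, because by Remark 1 a component that splits off can be moved into the sum. Conversely, conclusions 1–3 clearly imply equality in law. For $p=1$ and $k=0$, the theorem says that a sum of independent scalar diffusions determines its summands, except that OU processes of equal rate merge.

We turn to estimation. Let $\Theta$ be a set of models (1) satisfying [C1], possibly with different values of $k$. Assume that the Lipschitz constants and the quantities $C,Q$ can be chosen uniformly for each $k$. Assume also that $\Theta$ is compact for convergence of $(k,\theta)$ and locally uniform convergence of the drifts.

Enumerate as $\gamma_1,\gamma_2,\dots$ the functionals $\exp(i\sum_r\xi_r\cdot X_{s_r})$ with finitely many rational $s_r\ge0$ and $\xi_r\in\mathbb Q^p$. Let $\hat\gamma_{l,n}$ be the average of $\gamma_l$ over all available time shifts of the data, with each $s_r$ rounded down to the sampling grid. Set it to zero if no shift is available. Let $\hat{\mathcal M}_n$ be a measurable minimiser over $\Theta$ of
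$$\mathbb F_n(\mathcal M)=\sum_{l\ge1}2^{-l}\,|\hat\gamma_{l,n}-\mathbb E_{\mathcal M}\gamma_l|^2 .$$

**Theorem 3.** Suppose that the true model belongs to $\Theta$ and satisfies [C2]. If $h_n\to0$ and $nh_n\to\infty$, then $\mathbb P(\hat k_n=k)\to1$ and $\hat\theta_n\to\theta$ in probability. Moreover, $\hat b_n\to b$ and $\hat B_{j,n}\to B_j$ locally uniformly in probability.

This estimator is not meant for computation. Under the next two conditions there is an explicit one, which adapts the cumulant method of Geary [10].

**[C3]** The column space of $\Lambda$ contains no $\varepsilon_i$.

**[C4]** There is no subspace $N\ne\{0\}$ such that, for every $v\in N$, $\partial_vb$ is constant and belongs to $N$.

Condition [C3] holds for almost every $A$ when $k\le p-1$.

Let $\varphi_t(\zeta)$, $\zeta\in\mathbb R^{2p}$, be the characteristic function of $(X_0,X_t)$, and let $\nabla_0$ be the gradient in its first $p$ arguments. For coordinates $\alpha,\beta\in\{1,\dots,2p\}$ that belong to different series, put
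$$G_{\alpha\beta}(t,\zeta)=\varphi_t^3\,\nabla_0\partial_\alpha\partial_\beta\log\varphi_t,\qquad \Gamma=\sum_{\alpha,\beta}\int_0^1\!\!\int_{|\zeta|\le1}\mathrm{Re}\big(G_{\alpha\beta}\overline{G}_{\alpha\beta}^{\top}\big)\,d\zeta\,dt .$$
The vector $G_{\alpha\beta}$ is a cubic polynomial in the derivatives of $\varphi_t$, so it is defined everywhere. Define $\hat\Gamma$ by substituting the empirical characteristic function at lag $h_n\lfloor t/h_n\rfloor$.

Let $\check k$ be the number of eigenvalues of $\hat\Gamma$ above $T^{-1/2}$, and let $\hat P$ be the projection onto the remaining eigenvectors. With the realised covariance $Q_{XX}=T^{-1}\sum_j\Delta_jX\,\Delta_jX^\top$, where $\Delta_jX=X_{jh_n}-X_{(j-1)h_n}$, put
$$\check\sigma_i^2=(\hat PQ_{XX})_{ii}/\hat P_{ii}.$$
Finally, define $\check\Sigma_{ff}$ and $\check A\check\Sigma_{ff}$ as the upper and lower blocks of the first $\check k$ columns of $Q_{XX}-\mathrm{Diag}(\check\sigma_i^2)$.

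**Theorem 4.** Assume [C3] and [C4]. If $nh_n\to\infty$ and $nh_n^2\to0$, then
$$\mathbb P(\check k=k)\to1,\qquad\sqrt T(\check\theta-\theta)=O_P(1).$$

The rate in [14] is $\sqrt n$. Beyond the Ledermann bound, the slower rate $\sqrt T$ cannot be improved.

**Theorem 5.** Let $\theta(s)$ be a $C^1$ curve with $\theta(0)=\theta$, $\dot\theta(0)\ne0$ and $\Sigma(\theta(s))$ constant. Let $\mathbb P_s$ be the model with parameter $\theta(s)$ in which $\Sigma_{ff}^{-1/2}f$ and the $e^{(j)}/\sigma_j$ have the same laws as at $s=0$. There is $\delta>0$ such that all estimators $\bar\theta_T$ based on $(X_t)_{t\le T}$ satisfy
$$\liminf_{T\to\infty}\ \max_{s\in\{0,\delta/\sqrt T\}}\mathbb P_s\Big(\sqrt T\,|\bar\theta_T-\theta(s)|\ge\tfrac{\delta}{3}|\dot\theta(0)|\Big)\ge\frac14 .$$

By the constant rank theorem, such a curve exists through almost every $\theta$ when $(p-k)^2<p+k$.

**Remark 3.** Conditions [A] and [B] are stronger than the regularity conditions in [14]. We do not obtain rates for the drifts. We also do not classify the models that violate [C2]. By Example 3 below, that problem contains the identification problem of static factor analysis.

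### 3.2. Fixed time horizon

**Theorem 6.** If two models (1) have the same $\Sigma(\theta)$, their laws on $C([0,T];\mathbb R^p)$ are mutually absolutely continuous for every $T<\infty$. Hence, for fixed $T$, only functions of $\Sigma(\theta)$ can be estimated consistently.

## 4. Examples

**Example 1.** Let $p=2$, $k=1$ and $A\ne0$. Then $\theta$ has four entries and $\Sigma(\theta)$ has three. Since $b^*=b$ in dimension one, the model is identified unless $f$ and a unique factor are OU processes of the same rate. Theorem 4 applies whenever $b$ is nonlinear.

**Example 2.** The simulation in [14] uses six series and two factors. After centring,
$$b(x)=-\begin{pmatrix}0.5&0.3\\0.2&0.4\end{pmatrix}x,$$
and the first two unique factors are OU processes of rates $3$ and $2$. Keep only these two series, so that $p=k=2$ and $\Lambda=I_2$. No coordinate vector is an eigenvector of the drift matrix, so [C1] holds. The linear rates of $f$ are $0.2$ and $0.7$, so [C2] holds. These two series therefore determine the number of factors and their dynamics among all linear and nonlinear models satisfying [C1].

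**Example 3.** Condition [C2] cannot be dropped. If $b(x)=-\kappa x$ and $B_j(x)=-\kappa x$ for all $j$, the law of $X$ depends only on $\kappa$ and $\Sigma(\theta)$.

For a nonlinear example, take $p=k=2$, $\Lambda=I_2$, $S=\mathrm{Diag}(1,s)$,
$$b(x)=(-x_1,\ \tanh x_1-\kappa x_2)^\top,\qquad B_2(x)=-\kappa x .$$
Then [C1] holds. The series $X^{(2)}$ solves the same equation as $f^{(2)}$, with noise variance $s^2+\sigma_2^2$, so only this sum is identified.

## 5. Proofs

Up to the proofs of Theorems 1 and 2, we fix two representations (3) with $X\overset d=\tilde X$. Tildes refer to the second one. After a linear change of coordinates, $\Sigma_{ff}=I$. Put $z_j=e^{(j)}/\sigma_j$ and $Z=(f,z_1,\dots,z_J)$. Then $dZ=a(Z)dt+dW$, with generator $\mathcal L$, semigroup $P_t$ and invariant law $\pi$.

We identify a function with its multiplication operator and define
$$D_w=\partial_w+w\cdot a,\qquad F(v,w)=w\cdot\partial_va-v\cdot\partial_wa,$$
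$$U=\tfrac12(|a|^2+\operatorname{div}a)=U_0(f)+\sum_jU_j(z_j).$$
The form $F$ and its derivatives are bounded. It involves only the $f$-components of $v$, $w$ and the state. The function $U$ grows at most quadratically, and its derivatives grow at most linearly. For any orthonormal basis $(o_l)$ of the state space, direct calculation gives
$$\mathcal L=\tfrac12\sum_lD_{o_l}^2-U,\qquad[\mathcal L,w\cdot z]=D_w,\qquad[D_v,D_w]=F(v,w),\qquad[D_w,g]=\partial_wg .\tag{4}$$
Hence $[D_w,\mathcal L]=\frac12\sum_l\{F(w,o_l)D_{o_l}+D_{o_l}F(w,o_l)\}-\partial_wU$, and
$$[D_v,[D_w,\mathcal L]]=\sum_lF(v,o_l)F(w,o_l)-\partial_v\partial_wU\qquad\text{if }\partial_vF=0.\tag{5}$$

Two elementary facts are used repeatedly. First, independent summands of equal law can be cancelled by dividing moment generating functions. Second, if a functional of $Z$ and a functional of $\tilde Z$ have the same law, there is a coupling of $Z$ and $\tilde Z$ under which they are equal.

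Let $\mathcal S$ be the space of smooth functions each of whose derivatives is bounded by $Ce^{C|z|}$, where $C$ may depend on the derivative. Convergence in $\mathcal S$ means locally uniform convergence of each derivative under such a bound, uniform along the sequence. By an operator we mean a sequentially continuous linear map of $\mathcal S$. The derivatives of the flow of $Z$ in its initial point are bounded on bounded time intervals. Therefore $P_t$ is an operator, and $(P_tg-g)/t\to\mathcal Lg$ in $\mathcal S$. We also use
$$\tau_wg(z)=\exp\Big(\int_0^1w\cdot a(z+sw)\,ds\Big)\,g(z+w).$$
The group $s\mapsto\tau_{sw}$ has generator $D_w$, and $\tau_w\,g\,\tau_{-w}=g(\cdot+w)$ as multiplication operators.

**Lemma 1.** Suppose that $HZ\overset d=\tilde H\tilde Z$ for matrices $H,\tilde H$. There is an algebra $\mathfrak A$ of pairs of operators with the following properties.

(a) $\pi(\mathsf A1)=\tilde\pi(\tilde{\mathsf A}1)$ for every $(\mathsf A,\tilde{\mathsf A})\in\mathfrak A$.

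(b) If a sequence in $\mathfrak A$ converges on each pair of functions to a pair of operators, the limit belongs to $\mathfrak A$.

(c) $\mathfrak A$ contains $(P_t,\tilde P_t)$, $(\mathcal L,\tilde{\mathcal L})$ and $(g\circ H,g\circ\tilde H)$ for $g\in\mathcal S$. For $w=H^\top u$ and $\tilde w=\tilde H^\top u$, it contains $(D_w,\tilde D_{\tilde w})$ and $(\tau_w,\tilde\tau_{\tilde w})$.

(d) If the pairs $(g_l,\tilde g_l)\in\mathfrak A$ consist of functions of at most linear growth, then $(g_l(Z))_l\overset d=(\tilde g_l(\tilde Z))_l$.

*Proof.* By the Markov property, (a) holds on the algebra generated by the pairs $(P_t,\tilde P_t)$ and $(g\circ H,g\circ\tilde H)$. By Zorn's lemma, this algebra lies in a maximal algebra $\mathfrak A$ satisfying (a).

Take a limit as in (b), and a product of copies of it and elements of $\mathfrak A$. Replace one copy by the approximating sequence. Induction on the number of copies shows that the product satisfies (a). Maximality gives (b).

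It follows that $(\mathcal L,\tilde{\mathcal L})\in\mathfrak A$, and (4) gives the pairs $(D_w,\tilde D_{\tilde w})$. Equality of quadratic variations gives $|w|=|\tilde w|$. Thus
$$\mathsf T_\delta=e^{-|w|^2/(2\delta)}\,e^{-w\cdot z/\delta}\,P_\delta\,e^{w\cdot z/\delta}$$
and its counterpart form a pair in $\mathfrak A$. By the Cameron–Martin formula and a rescaling of time,
$$\mathsf T_\delta g(z)=\mathbb E\Big[\exp\Big(\int_0^1w\cdot a(\zeta_s)ds\Big)g(\zeta_1)\Big],\qquad\zeta_s=z+sw+\delta\int_0^sa(\zeta_r)dr+\sqrt\delta\,W_s .$$
For $\delta\le1$ we have $\sup_s|\zeta_s|\le C(1+|z|+\sup_s|W_s|)$, and the $z$-derivatives of $\zeta_s$ are bounded. As $\delta\to0$, $\zeta_s$ and its derivatives converge to those of $z+sw$. Hence $\mathsf T_\delta g\to\tau_wg$ in $\mathcal S$, which completes (c).

By (a), the two families in (d) have the same mixed moments at all times. They have exponential moments, so their laws agree. ∎

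We call an operator *matched* if it forms a pair in $\mathfrak A$ with the operator given by the same formula in the second model.

**Lemma 2.** Let $\psi,\tilde\psi$ be continuous functions on $\mathbb R^d$. Let $\eta,\tilde\eta$ be continuous paths in $\mathbb R^d$ whose time averages tend to zero. Suppose that $\psi(\eta_t+u)=\tilde\psi(\tilde\eta_t+u)$ for all $t,u$. Then $\psi$ and $\tilde\psi$ have the same largest subspace of periods $\mathcal N$, and $\eta_t-\tilde\eta_t\in\mathcal N$ for all $t$.

*Proof.* Put $d_t=\eta_t-\tilde\eta_t$. Then $\tilde\psi=\psi(\cdot+d_t)$ for every $t$. Thus $d_t-d_0$ is a continuous path starting at zero in the closed group of periods of $\psi$. The identity component of this group is $\mathcal N$. Averaging over $t$ gives $d_0\in\mathcal N$. ∎

Among all matrices $R,\tilde R$ with
$$(X,Rf)\overset d=(\tilde X,\tilde R\tilde f),\tag{6}$$
choose a pair for which $R$ has the largest rank, possibly zero. For any pair satisfying (6), quadratic covariations give $RR^\top=\tilde R\tilde R^\top$ and $\Lambda R^\top=\tilde\Lambda\tilde R^\top$. So $\tilde R$ also has the largest rank, and we may assume that both matrices have orthonormal rows. Put
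$$x=Rf,\qquad K=\ker R,\qquad y=f-R^\top x,\qquad Y=X-\Lambda R^\top x=\Lambda y+\sum_jc_je^{(j)} .$$
From now on, $\mathfrak A$ is the algebra of Lemma 1 for (6). For $u\in\mathbb R^p$, the gradient of $u\cdot Y$ is
$$w(u)=\big(\lambda(u),(\sigma_jc_j\cdot u)_j\big),\qquad\lambda(u)=(I-R^\top R)\Lambda^\top u,$$
and $\lambda$ maps $\mathbb R^p$ onto $K$. By Lemma 1(c), matched functions remain matched under differentiation and translation in $x$ and along $w(u)$.

**Lemma 3.** Let $(\phi,\tilde\phi)\in\mathfrak A$ be functions of at most linear growth that depend only on $f$ and $\tilde f$. Then they depend only on $x$ and $\tilde x$.

*Proof.* By Lemma 1(c), the translates $\phi(f+\Lambda^\top u)$ and $\tilde\phi(\tilde f+\tilde\Lambda^\top u)$ form pairs in $\mathfrak A$. By Lemma 1(d) and continuity, there is a coupling with $X=\tilde X$, $x=\tilde x$ and
$$\phi(f_t+\Lambda^\top u)=\tilde\phi(\tilde f_t+\tilde\Lambda^\top u)\qquad\text{for all }t,u.$$
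Apply Lemma 2 to $\psi=\phi\circ\Lambda^\top$ and $\eta=\Lambda(\Lambda^\top\Lambda)^{-1}f$. The time averages vanish by ergodicity. We find that $\eta$ and $\tilde\eta$ have the same projection onto $\mathcal N^\perp$.

This projection is linear in $f$, so it can be appended to (6). By maximality it vanishes on $K$. Thus $\Lambda(\Lambda^\top\Lambda)^{-1}K\subset\mathcal N$, which means that $\phi$ is invariant along $K$. The argument for $\tilde\phi$ is the same. ∎

By (4), the functions $F(\Lambda^\top u,\Lambda^\top u')$ are matched. Since $\Lambda^\top$ is onto, Lemma 3 shows that $F$ depends only on $x$. We may therefore use (5), and we obtain the following.
$$\partial_{w(u)}\partial_{w(u')}U-g_{u,u'}(x)\ \text{ is matched, where }\ g_{u,u'}=\sum_lF(w(u),o_l)F(w(u'),o_l).\tag{7}$$
In particular, $\partial_{w(u_1)}\cdots\partial_{w(u_d)}U$ is matched for every $d\ge3$.

**Lemma 4.** If $U_j$ is a polynomial for some $j\ge1$, then $e^{(j)}$ is an OU process.

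*Proof.* The degree is at most two. Let $a_j$ and $\mathcal L_j$ be the drift and generator of $z_j$. Then $\mathcal L_jz_j=a_j$, and $\mathcal L_ja_j=U_j'$ is affine with mean zero, say $\gamma z_j$. So the span of $z_j$ and $a_j$ is invariant, and $\mathcal L_j^2=\gamma$ on it. Since $\mathcal L_j$ is symmetric and nonpositive in $L^2(\pi)$, it equals $-\sqrt\gamma$ on this span. Hence $a_j=-\sqrt\gamma\,z_j$. ∎

**Lemma 5.** Suppose that $e^{(1)}$ is not an OU process. Then either $c_1e^{(1)}\overset d=\tilde c_l\tilde e^{(l)}$ for some $l$, or $\tilde f$ splits along $c_1$.

*Proof. Step 1: reduction to one direction.* Put $c=c_1$. After sign changes, every $c_j$ or $\tilde c_j$ parallel to $c$ equals $c$. Choose $u_1,\dots,u_d$, with $d\ge3$ and $c\cdot u_l=1$, so that every other $c_j$ or $\tilde c_j$ is orthogonal to some $u_l$. The function
$$\Phi=\partial_{w(u_1)}\cdots\partial_{w(u_d)}U=\phi(f)+\sum_{j:c_j=c}\sigma_j^dU_j^{(d)}(z_j)$$
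is matched.

Its derivatives in $x$, and along $w(u)$ for $u\perp c$, depend only on $f$. By Lemma 3 they are invariant along $K$. Consequently $\partial_{\lambda(c)}\phi$ is invariant along $K^\perp+\lambda(c^\perp)$. If this subspace is $\mathbb R^k$, then $\partial_{\lambda(c)}^2\phi=0$. Otherwise it is a hyperplane $m^\perp$ with $m\cdot\lambda(c)=1$, and $\partial_{\lambda(c)}^2\phi$ is a function of $\eta_0=m\cdot f$.

For $c_j=c$, put $\eta_j=z_j/\sigma_j$. Then $\partial_{w(c)}^2\Phi=\sum_j\psi_j(\eta_j)$, where the sum runs over these $j$, and over $j=0$ in the hyperplane case. Each $\psi_j$ is smooth and grows at most linearly. By Lemma 4, $\psi_1$ is not a polynomial. The processes $\eta_j$ are independent, with quadratic variations $\omega_jt$ for constants $\omega_j>0$.

Translation by $sw(c)$ adds $s$ to every $\eta_j$. Lemma 1 therefore gives a coupling with $X=\tilde X$ and
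$$\sum_j\psi_j(\eta_{j,t}+s)=\sum_j\tilde\psi_j(\tilde\eta_{j,t}+s)\qquad\text{for all }t,s.\tag{8}$$

*Step 2: recovery of the unordered summands.* Define
$$V_{r,N}(t;s_1,\dots,s_r)=\sum_j\omega_j^{r-1}\prod_{l=1}^r\psi_j^{(N)}(\eta_{j,t}+s_l).$$
We claim that $V_{r,N}=\tilde V_{r,N}$ almost surely whenever $N\ge2(r-1)$. For $r=1$ this follows from (8).

Suppose that equality holds for $(r,N)$, and write $\partial_l=\partial/\partial s_l$. Quadratic covariations are limits in probability of sums of products of increments, so they agree in the coupling. The covariation of $V_{r,N}$ with $V_{1,N}(\cdot\,;s_{r+1})$ has the continuous density
$$(\partial_1+\dots+\partial_r)\,\partial_{r+1}V_{r+1,N}.$$
Applying $\partial_1\cdots\partial_r$ shows that $(\partial_1+\dots+\partial_r)V_{r+1,N+1}$ agrees with its counterpart. By symmetry, the same holds for every sum of $r$ of the $r+1$ derivatives. These sums span all first derivatives, so $\partial_1V_{r+1,N+1}$ agrees. Applying $\partial_2\cdots\partial_{r+1}$ gives equality for $(r+1,N+2)$. This proves the claim.

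Let $\nu$ be the total number of terms on the two sides of (8). Put
$$\mu_j(t)=\omega_j\,\psi_j^{(2\nu)}(\eta_{j,t}+\cdot)\in C(\mathbb R),$$
and discard the indices with $\psi_j^{(2\nu)}\equiv0$. The index $1$ remains. By the growth bound, each remaining $\psi_j^{(2\nu)}$ is nonconstant.

Consider the signed measure
$$\sum_j\omega_j^{-1}\delta_{\mu_j(t)}-\sum_j\tilde\omega_j^{-1}\delta_{\tilde\mu_j(t)}.$$
It has at most $\nu$ atoms, none of them at zero. By the claim, it annihilates $\ell,\ell^2,\dots,\ell^\nu$ for every finite linear combination $\ell$ of point evaluations. Choose $\ell$ so that it separates the atoms from each other and from zero. The Vandermonde determinant shows that the measure vanishes.

For fixed $t$, the $\mu_j(t)$ are independent. Their laws have no atoms, because $\eta_{j,t}$ has a density and $\psi_j^{(2\nu)}$ has a discrete group of periods. They are therefore distinct almost surely, and so are the $\tilde\mu_j(t)$. Hence
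$$\sum_j\delta_{\mu_j(t)}=\sum_j\delta_{\tilde\mu_j(t)}\qquad\text{almost surely, for each }t.\tag{9}$$

*Step 3: recovery of the labels.* We show that $(X,\mu_1)\overset d=(\tilde X,\tilde\mu_l)$ for some $l$.

For a linear form $\vartheta$ in finitely many values of $X$, let $\mathbb E^\vartheta$ be expectation with density proportional to $e^{\vartheta(X)}$. This density factorises over the latent processes of either model. So the $\mu_j$ remain independent, and so do the $\tilde\mu_j$. For times $t_1<\dots<t_r$ and bounded continuous functions $g_1,\dots,g_r$, put
$$p_j(g_1,\dots,g_r)=\mathbb E^\vartheta\prod_{i=1}^rg_i(\mu_j(t_i)).$$
Then (9) gives
$$\prod_jp_j=\prod_j\tilde p_j .\tag{10}$$

Suppose that no $l$ has the stated property. Then for each $l$ there are a form $\vartheta_l$, times and functions for which $p_1\ne\tilde p_l$. These differences are real analytic in $\vartheta$ on the span of the $\vartheta_l$. Hence one $\vartheta$ makes all of them nonzero. Fix this $\vartheta$.

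Let $g(\mu)=\arctan\mu(0)$. The covariance of $g(\mu_1(s))$ and $g(\mu_1(t))$ under $\mathbb E^\vartheta$ is continuous in $(s,t)$ and positive on the diagonal. Choose a grid $t_1<\dots<t_r$ that contains all the times used above, and is so fine that this covariance is positive at consecutive points. Let $\mathcal G$ be the span of $1$, $g$ and the functions used above. We regard (10) as an identity of polynomials on $\mathcal G^r$.

The polynomial $p_1$ is irreducible. Indeed, it is homogeneous of degree one in each $g_i$, so two nonconstant factors would involve complementary sets of times. Two consecutive times would then lie in different sets, and the corresponding covariance would vanish.

By unique factorisation of polynomials, $p_1$ divides some $\tilde p_l$. They have the same degree, and both equal $1$ at $(1,\dots,1)$. So $p_1=\tilde p_l$, which contradicts the choice of $\vartheta$.

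Thus $(X,\mu_1)\overset d=(\tilde X,\tilde\mu_l)$ for some $l$. A new coupling and Lemma 2 give $(X,\eta_1)\overset d=(\tilde X,\tilde\eta_l)$.

If $l\ge1$, quadratic variation gives $\sigma_1=\tilde\sigma_l$, and the first alternative holds. If $l=0$, then $(X,e^{(1)})\overset d=(\tilde X,m'\cdot\tilde f)$ with $m'=\sigma_1^2\tilde m\ne0$. Since $e^{(1)}$ is independent of $X-ce^{(1)}$, the process $m'\cdot\tilde f$ is independent of $\tilde X-(m'\cdot\tilde f)c$. Cancelling the terms $\tilde c_j\tilde e^{(j)}$ shows that $\tilde f$ splits along $c$. ∎

**Lemma 6.** Let $\mathsf A=\partial_v+q$ be a nonzero operator on functions of $f$, with $q\in\mathcal S$. If $[\mathcal L,\mathsf A]=\pm\kappa\mathsf A$ with $\kappa>0$, then $\kappa$ is a linear rate of $f$.

*Proof.* Comparing coefficients gives
$$\nabla q-\partial_vb=\pm\kappa v,\qquad\mathcal Lq=\pm\kappa q.$$
For the upper sign, $\kappa\pi(q^2)=\pi(q\mathcal Lq)\le0$. So $q=0$, $v\ne0$ and $\partial_vb=-\kappa v$.

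For the lower sign, $\pi(\mathsf A\mathcal Lg)=\kappa\pi(\mathsf Ag)$, and hence $\pi(\mathsf AP_tg)=e^{\kappa t}\pi(\mathsf Ag)$. For $g\in C_c^\infty$ the left side is bounded in $t\ge1$, by the gradient estimate $\|\nabla P_1g'\|_\infty\le C\|g'\|_\infty$ for bounded $g'$ (Elworthy and Li [7]). So $\pi(\mathsf Ag)=0$ for all such $g$, which means that $q=\partial_v\log\pi_f$. Therefore $v\ne0$ and $\partial_vb^*=\nabla q-\partial_vb=-\kappa v$. ∎

**Lemma 7.** Suppose that all $e^{(j)}$ and $\tilde e^{(j)}$ are OU processes, and that $\kappa>0$ is not a linear rate of $f$. Then $\tilde f$ splits along every unit eigenvector of $\Sigma_\kappa-\tilde\Sigma_\kappa$ with nonzero eigenvalue.

*Proof. Step 1: the generator is quadratic in the remaining variables.* Each $U_j''$, $j\ge1$, is now constant. By (7) and Lemma 3, $U_0$ is a polynomial of degree at most two in $y$. Its quadratic coefficients do not depend on $x$, because $\nabla U_0$ grows at most linearly.

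For $v\in K$, the one-form $F(\cdot,v)$ is closed, since $F$ is closed and $\partial_vF=0$. Its coefficients depend only on $x$. It follows that $F(v',v)$ is constant for $v'\in K$. It also follows that $F(\rho,v)=\partial_\rho\phi_v$ for $\rho\in K^\perp$, where $\phi_v$ is a function of $x$ with $\phi_v(0)=0$. Put $\Pi_v=D_v-\phi_v(x)$, and let
$$\mathbb W=\mathrm{span}\{1,\ \Pi_v,\ v\cdot y:\ v\in K\}.$$
The elements of $\mathbb W$ commute with functions of $x$ and with $D_\rho$ for $\rho\in K^\perp$. They therefore commute with $\tau_\rho$. Commutators within $\mathbb W$ are constants. Since $[\Pi_v,v'\cdot y]=v\cdot v'$, they define a nondegenerate bilinear form on $\mathbb W/\mathbb R1$.

Let $\rho_l$ be the rows of $R$. Substituting $D_v=\Pi_v+\phi_v$ in (4) gives
$$\mathcal L-\tfrac12\sum_lD_{\rho_l}^2=\mathsf Q+\mathsf C(x).\tag{11}$$
Here $\mathsf Q$ is the sum of the OU generators $\mathcal L_j$ and a polynomial of degree at most two in elements of $\mathbb W$. The map $\mathsf C$ is smooth with values in $\mathbb W$, and we arrange that $\mathsf C(0)=0$. The same construction applies to the second model, and the operator (11) is matched.

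*Step 2: freezing $x$.* Let $\mathsf B(x_0)$ be the pair $(\mathsf Q+\mathsf C(x_0),\tilde{\mathsf Q}+\tilde{\mathsf C}(x_0))$. We claim that $\mathsf B(x_0)\in\mathfrak A$ for each fixed $x_0$.

Conjugating (11) by $\tau_{R^\top u}$ shows that the variable coefficient pair $\mathsf B(x+u)$ belongs to $\mathfrak A$. The values of $\mathsf B$ span a finite-dimensional space. Near any point $x$, finitely many of the translates $\mathsf B(x+u_l)$ form a basis of this space. By a partition of unity, for each $g\in C_c^\infty$ we can write
$$g(x)\mathsf B(x_0)=\sum_lg_l(x)\mathsf B(x+u_l)$$
as a finite sum with $g_l\in C_c^\infty$. Thus $g(x)\mathsf B(x_0)\in\mathfrak A$. Letting $g\to1$ in $\mathcal S$ and using Lemma 1(b) proves the claim. In particular, $\mathsf Q$ and every $\mathsf C(x_0)$ are matched.

*Step 3: use of the condition on $\kappa$.* The map $\mathcal J=[\mathsf Q,\cdot\,]$ preserves $\mathbb W$, and $(\mathcal J,\tilde{\mathcal J})$ preserves $\mathfrak A$. Let $\mathbb V$ be the set of first components of the pairs in $\mathfrak A\cap(\mathbb W\times\tilde{\mathbb W})$. This subspace is $\mathcal J$-invariant and contains $1$ and every $\mathsf C(x_0)$.

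Suppose that $\kappa$ or $-\kappa$ is an eigenvalue of $\mathcal J$ on $\mathbb W/\mathbb V$. A left eigenvector is a linear form on $\mathbb W$ that vanishes on $\mathbb V$. By nondegeneracy, it equals $[\mathsf A,\cdot\,]$ for a nonconstant $\mathsf A\in\mathbb W$. The Jacobi identity gives $[\mathcal J\mathsf A,\mathsf A']=-[\mathsf A,\mathcal J\mathsf A']$ for $\mathsf A'\in\mathbb W$. So $\mathcal J\mathsf A=\pm\kappa\mathsf A$ up to a constant, which we remove by adding a constant to $\mathsf A$.

The operator $\mathsf A$ commutes with every $\mathsf C(x_0)$ and every $D_{\rho_l}$. Hence (11) gives $[\mathcal L,\mathsf A]=\pm\kappa\mathsf A$. By Lemma 6, this contradicts the assumption on $\kappa$.

Consequently there is a polynomial $\chi$ with the following properties:

- it is a multiple of the characteristic polynomial of $\mathcal J$ on $\mathbb W/\mathbb V$, so that $\chi(\mathcal J)\mathbb W\subset\mathbb V$;
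- $\chi(\pm\kappa)=1$;
- $\chi(\pm\kappa')=0$ for every other OU rate $\kappa'$ in either model.

*Step 4: extraction of the OU terms.* Let $E_\kappa$ be the sum of the terms $c_je^{(j)}$ of rate $\kappa$. For an OU coordinate of rate $\kappa_j$ we have $\mathcal J^2z_j=\kappa_j^2z_j$. Apply $\chi(\mathcal J)$ to the matched function $Y^{(i)}$. The result is $E_\kappa^{(i)}$ plus an element of $\mathbb V$. Subtracting a pair in $\mathfrak A\cap(\mathbb W\times\tilde{\mathbb W})$, we obtain
$$(E_\kappa^{(i)},\ \tilde{\mathsf A}_i+\tilde E_\kappa^{(i)})\in\mathfrak A,\qquad\tilde{\mathsf A}_i=\tilde\Pi_{v_i}+m_i\cdot\tilde f+d_i\in\tilde{\mathbb W}.$$
The commutator of this pair with $(Y^{(l)},\tilde Y^{(l)})$ is the pair of constants $(0,(\tilde\Lambda v_i)^{(l)})$. Lemma 1(a) gives $\tilde\Lambda v_i=0$, so $v_i=0$. Taking means then gives $d_i=0$. By Lemma 1(d), there is a matrix $M$ with
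$$(X,E_\kappa)\overset d=(\tilde X,\ M\tilde f+\tilde E_\kappa).$$

Now $E_\kappa$ is independent of $X-E_\kappa$. Cancelling the OU terms of the second model shows that $M\tilde f$ is independent of $(\tilde\Lambda-M)\tilde f$. It also shows that $M\tilde f$ is Gaussian with covariance function
$$(\Sigma_\kappa-\tilde\Sigma_\kappa)\,e^{-\kappa|t|}/(2\kappa).$$
Let $c$ be an eigenvector as in the statement. Then $s=c\cdot M\tilde f$ is nondegenerate and independent of $M\tilde f-sc$. It is therefore independent of $\tilde\Lambda\tilde f-sc$. ∎

**Proof of Theorems 1 and 2.** In both theorems, the second alternative of Lemma 5 is excluded for both models. So any term with a nonlinear $B_j$ or $\tilde B_j$ can be cancelled against a term of equal law in the other model. Repeating this, we pair all such terms and are left with two representations whose scalar terms are all OU processes.

Let $\kappa$ be the rate of an OU term of the first model. By [C2], Lemma 7 applies. In Theorem 2 it gives $\Sigma_\kappa=\tilde\Sigma_\kappa$ at once. In Theorem 1 the matrix $\Sigma_\kappa-\tilde\Sigma_\kappa$ is diagonal, so the $\varepsilon_i$ are eigenvectors, and [C1] gives the same conclusion.

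For Theorem 2, exchange the two models to cover the remaining rates, and cancel all OU terms. This leaves $\Lambda f\overset d=\tilde\Lambda\tilde f$.

For Theorem 1, each series has exactly one unique factor in each model. We have thus shown that $e^{(j)}\overset d=\tilde e^{(j)}$ for every $j$, and cancellation gives $\Lambda f\overset d=\tilde\Lambda\tilde f$. Return to the original coordinates. The support of $\Lambda f_0$ is the column space of $\Lambda$, so $k=\tilde k$, $A=\tilde A$ and $f\overset d=\tilde f$. The law of a stationary diffusion with a positive density determines its volatility matrix and its continuous drift. ∎

**Proof of Theorem 3.** The law of $X$ depends continuously on $\mathcal M\in\Theta$. Indeed, along a convergent sequence of models, the invariant laws are tight by the uniform drift condition. Solutions depend continuously on the coefficients, so every limit point is invariant for the limit model, whose invariant law is unique.

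Let $\mathcal M_0$ be the true model. Then
$$\mathbb F(\mathcal M)=\sum_l2^{-l}|\mathbb E_{\mathcal M_0}\gamma_l-\mathbb E_{\mathcal M}\gamma_l|^2$$
is continuous, and by Theorem 1 it vanishes only at $\mathcal M_0$.

For each $l$, the mean of $\hat\gamma_{l,n}$ tends to $\mathbb E_{\mathcal M_0}\gamma_l$ by continuity of the paths. Its variance is $O(1/T)$ by mixing. All terms are bounded, so $\sup_\Theta|\mathbb F_n-\mathbb F|\to0$ in probability. Hence $\mathbb F(\hat{\mathcal M}_n)\to0$ in probability, and compactness gives the result. ∎

**Proof of Theorem 4.** Let $V$ be the column space of $\Lambda$, and let $\varphi_t^0$ be the characteristic function of $(\Lambda f_0,\Lambda f_t)$. Since $\alpha$ and $\beta$ belong to different series, the unique factors drop out, and
$$G_{\alpha\beta}=\varphi_t^3\,\nabla_0\partial_\alpha\partial_\beta\log\varphi_t^0$$
near zero. By analyticity, $G_{\alpha\beta}$ takes values in $V+iV$ everywhere. We first show that the range of $\Gamma$ is all of $V$.

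Let $\xi^\top\Gamma\xi=0$. Then $(\xi\cdot\nabla_0)\partial_\alpha\partial_\beta\log\varphi_t^0=0$ for $t\in[0,1]$ and all admissible $\alpha,\beta$. By [C3], each coordinate of $\Lambda f$ is a linear combination of the others, so the identity holds for all $\alpha,\beta$. Thus $\xi\cdot\nabla_0\log\varphi_t^0$ is linear.

Equivalently, tilting the law of $(f_0,f_t)$ by $\exp(s\,\xi\cdot\Lambda f_0)$ translates it by $s(v_0,v_t)$, where $v_t=\mathrm{Cov}(f_t,\xi\cdot\Lambda f_0)$ is smooth in $t$. The tilt does not change the conditional law of $f_t$ given $f_0$. Let $P_t$ and $\mathcal L$ now denote the semigroup and generator of $f$. Then $P_tg(x+sv_0)=\mathbb E_xg(f_t+sv_t)$, and so
$$\partial_{v_0}P_t=P_t\partial_{v_t}\qquad(0\le t\le1).\tag{12}$$

Let $N$ be the subspace of initial values of smooth curves satisfying (12). Differentiating (12) in $t$ gives $[\partial_{v_0},\mathcal L]P_t=P_t\partial_{\dot v_t}$. At $t=0$ this says that $\partial_{v_0}b\equiv\dot v_0$. The curve $\dot v_t$ then satisfies (12), so $\dot v_0\in N$. By [C4], $N=\{0\}$. Hence $v_0=\mathrm{Cov}(f_0)\Lambda^\top\xi=0$, that is, $\xi\perp V$.

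Let $G^n$ be the population version of $G$ at the rounded lags. It takes values in $V+iV$ and converges to $G$ in $L^2$. The derivatives of order at most three of the empirical characteristic function have variance $O(1/T)$ uniformly in $(t,\zeta)$, by mixing. They are also bounded by a common $O_P(1)$ variable. Hence $\|\hat G-G^n\|_{L^2}=O_P(T^{-1/2})$.

The eigenvalues of $\hat\Gamma$ are the squared singular values of the map $\xi\mapsto\xi\cdot\hat G$. So $k$ of them stay away from zero, and the others are $O_P(1/T)$. This gives $\mathbb P(\check k=k)\to1$ and $\hat P=P+O_P(T^{-1/2})$, where $P$ is the projection onto $V^\perp$.

Splitting the increments into Wiener and drift parts gives
$$Q_{XX}=\Sigma(\theta)+O_P(n^{-1/2}+h_n^{1/2})=\Sigma(\theta)+o_P(T^{-1/2}).$$
Finally, $P\Sigma(\theta)=P\Sigma_{ee}$, and $P_{ii}>0$ by [C3]. The formulas defining $\check\theta$ are therefore smooth at $(P,\Sigma(\theta))$ and return $\theta$ there. ∎

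**Proof of Theorem 5.** Under $\mathbb P_s$ we have $X=H_sZ$, where $H_s=(\Lambda\Sigma_{ff}^{1/2},\Sigma_{ee}^{1/2})$ is evaluated at $\theta(s)$ and the law of the standardised state $Z$ is fixed. The matrix $\Sigma(\theta)^{-1/2}H_s$ has orthonormal rows. Completing them to an orthonormal basis by the Gram–Schmidt procedure gives orthogonal matrices $O_s$ with $H_s=H_0O_s$ and $\|O_s-I\|\le C|s|$.

The process $O_sZ$ has unit volatility. Its drift $O_sa(O_s^\top z)$ differs from $a(z)$ by at most $C|s|(1+|z|)$, and its initial law tends to $\pi$ in total variation as $s\to0$. By Girsanov's theorem and Pinsker's inequality, the total variation distance between the laws of $Z$ and $O_sZ$ on $[0,T]$ is at most $C|s|\sqrt T+o(1)$.

For $s=\delta/\sqrt T$ with $\delta$ small, this distance is eventually below $1/2$. The two parameter values are eventually more than $\frac23\delta|\dot\theta(0)|/\sqrt T$ apart. So the two error probabilities sum to at least $1/2$. ∎

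**Proof of Theorem 6.** Write $X=HZ$ with $HH^\top=\Sigma(\theta)$. The invariant density is positive and the drift is Lipschitz. By Girsanov's theorem, the law of $Z$ on $[0,T]$ is equivalent to that of a Wiener process with a standard normal initial value. The image of the latter law under $H$ depends only on $HH^\top$. Under equivalent laws, a sequence of estimators cannot converge in probability to two different constants. ∎

## References

[1] Aït-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. *J. Econometrics* 201, 384–399.

[2] Anderson, B. D. O. and Deistler, M. (1984). Identifiability in dynamic errors-in-variables models. *J. Time Series Anal.* 5, 1–13.

[3] Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

[4] Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory* 37, 633–663.

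[5] Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. *J. Econometrics* 149, 12–25.

[6] Brockett, R. W. and Clark, J. M. C. (1980). The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*. Academic Press.

[7] Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125, 252–286.

[8] Forman, J. L. and Sørensen, M. (2014). A transformation approach to modelling multi-modal diffusions. *J. Statist. Plann. Inference* 146, 56–69.

[9] Gassiat, E., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21. arXiv:1902.01070.

[10] Geary, R. C. (1942). Inherent relations between random variables. *Proc. Roy. Irish Acad. A* 47, 63–76.

[11] Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Indag. Math.* 31, 443–448.

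[12] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

[13] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

[14] Kusano, S. and Uchida, M. (2022). Statistical inference in factor analysis for diffusion processes from discrete observations. arXiv:2202.01481.

[15] Kusano, S. and Uchida, M. (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.

[16] Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

[17] Li, S., Kenney, T. and Gu, H. (2026). Factor state space modelling of the Ornstein–Uhlenbeck process with measurement error and its application. arXiv:2605.01262.

[18] Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.* 25, 518–548.

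[19] Mitter, S. K. (1979). On the analogy between mathematical problems of non-linear filtering and quantum physics. *Ricerche di Automatica* 10, 163–216.

[20] Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

[21] Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.* 51, 487–518.

[22] Wang, Y., Wang, W., Li, H., Gong, M. and Zhang, K. (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.

[23] Wong, W. S. (1987). On a new class of finite dimensional estimation algebras. *Systems Control Lett.* 9, 79–83.
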